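# The Cost of Learning a Roulette Wheel

Claude

*Autonomous unpublished manuscript*

Key words and phrases: Roulette, Kelly betting, Bayes strategy, Dirichlet prior, minimax regret, majorization.

## Abstract

We study the expected log capital lost in $n$ independent plays of roulette through not knowing the cell probabilities, for fixed payoffs with a house edge. Klotz showed that this loss is $o(n)$ for the Bayes strategy of a Dirichlet prior. We give its expansion on every wheel with positive probabilities, and its maximum over all wheels to within $O(1)$. We then find the minimax loss over all strategies to within $o(1)$. For general payoffs the constant term is given by a variational formula. For equal integer payoffs it is explicit and does not depend on the number of cells. At 35 to 1 the minimax loss is $\frac{35}{2}\ln\frac{n}{2\pi e}+\ln\frac{\pi^{18}}{17!}+o(1)$.

## 1 Introduction and Notation.

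Consider a gambler who suspects that a wheel is biased and must learn the bias while playing. Kelly (1956) found the best bet for a known wheel. Klotz showed that a Bayes strategy reaches the same growth rate on an unknown one. We ask how much capital the learning costs, and how small that cost can be made.

Let the outcomes $X_1,X_2,\ldots$ be independent with $P(X_i=k)=p_k$, $k=1,\ldots,K$. Write $X[n]=(X_1,\ldots,X_n)$ and let $S[n]$ be its vector of cell counts. Cell $k$ pays $M_k>0$ to 1. Put $q_k=1/(M_k+1)$, and for any vector $v$ write $v(A)=\sum_{k\in A}v_k$. Throughout we assume a house edge,
$$\sum_{k=1}^K q_k>1. \tag{1}$$
Define
$$\mathcal A=\{A\subseteq\{1,\ldots,K\}: q(A)<1\},\qquad m=\max_{A\in\mathcal A}|A|.$$
The American wheel has $K=38$, $q_k=1/36$ and $m=35$.

A bet is a probability vector $\gamma=(\gamma_0,\ldots,\gamma_K)$, with $\gamma_0$ held as cash. Outcome $k$ multiplies the capital by $w_k(\gamma)=\gamma_0+\gamma_k/q_k$. A strategy chooses the $i$th bet from $X[i-1]$, and $C_n$ is its capital after $n$ plays, with $C_0=1$. Dividing the initial capital among several strategies gives another strategy. With $\phi^*(p)=\max_\gamma\sum_k p_k\ln w_k(\gamma)$, the regret and the minimax regret are
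$$R_n(p)=n\phi^*(p)-E_p\ln C_n,\qquad \rho_n=\inf_{\text{strategies}}\ \sup_p R_n(p).$$
The supremum is over the closed simplex.

For a Dirichlet prior with parameters $\alpha_k>0$ and $a=\sum\alpha_k$, the Bayes strategy makes Kelly's bet for $(\alpha+S[n])/(a+n)$ on play $n+1$. Theorem 1 of Klotz states that if all $p_k>0$, then $\psi_n=E_p\ln(C_n/C_{n-1})\to\phi^*(p)$ and $R_n(p)=o(n)$.

Much more is known for fair odds, $\sum q_k=1$, where cash is unnecessary and regret is coding redundancy. There the Bayes regret grows like $\frac{K-1}{2}\ln n$ on positive wheels; see Clarke and Barron (1990) and, for gambling, Despons, Peliti and Lacoste (2022). Xie and Barron (1997) found $\rho_n$ to within $o(1)$ in that case. Under (1), an inequality of Barron and Cover (1988) and the estimator of Krichevsky and Trofimov (1981) give $\rho_n\le\frac{K-1}{2}\ln n+O(1)$. The universal portfolios of Cover (1991) and Cover and Ordentlich (1996) also give logarithmic upper bounds. Móri (1986) and Morvai (1992) study the related empirical strategy in more general games.

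Let $r(p)$ be the number of cells on which Kelly's bet stakes money. We prove the following.

* If all $p_k>0$, the Bayes regret is $\frac12\delta(p)\ln n+c(p,\alpha)+O(n^{-1/2}\ln n)$. Here $\delta(p)=r(p)$ unless some cell lies exactly at the betting threshold, in which case $\delta(p)>r(p)$ (Theorem 1).
* The largest Bayes regret is $\max\{m/2,\lambda(\alpha)\}\ln n+O(1)$, with $\lambda(\alpha)$ explicit (Theorem 2).
* We have $\rho_n=\frac m2\ln\frac n{2\pi e}+\kappa+o(1)$, with a variational formula for $\kappa$. One strategy comes within any prescribed constant of this and also has regret at most $\frac12r(p)\ln n+O(1)$ on every wheel (Theorem 3). No strategy has a smaller coefficient outside a null set of wheels (Theorem 4).
* If every cell pays the same integer $d-1$ to 1, then $\kappa=\ln(\pi^{d/2}/\Gamma(d/2))$, and the expansion is uniform in $K>d$ (Theorem 5).

The coefficient $r(p)/2$ away from the threshold is the usual one for a plug-in rule in a regular model; compare Móri (1986) and Grünwald and de Rooij (2005). The order $\frac m2\ln n$ can be reached by mixing constant bets in Cover's manner, and Theorem 4 adapts an argument of Rissanen (1984). The main new results are Theorem 2 and the constant terms in Theorems 3 and 5. For roulette, the usual formula in terms of the Jeffreys volume of the optimal bets gives the wrong constant.

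Below, $D$ is Kullback–Leibler divergence and $c$ denotes positive constants that may change from line to line.

## 2 The Optimal Bet for Known $(p_1,\ldots,p_K)$.

We need Kelly's solution in threshold form; see also Long (2026). For a nonzero vector $s\ge0$ with $|s|=\sum s_k$, put
$$\tau=\tau(s)=\min_{G\in\mathcal A}\frac{s(G^c)}{1-q(G)},$$
$$A(s)=\{k:s_k>q_k\tau\},\qquad B(s)=\{k:s_k\ge q_k\tau\},\qquad r(s)=|A(s)|.$$
The function $\tau$ is continuous, nondecreasing and homogeneous of degree one.

For $t\ge0$, the sum $\sum_k\min(s_k,q_kt)$ is the minimum of $s(G^c)+tq(G)$ over all sets $G$. It is therefore at least $t$ exactly when $t\le\tau$, and it equals $t$ at $t=\tau$. This has three consequences.

(i) Every minimizing $G$ satisfies $A(s)\subseteq G\subseteq B(s)$, so $A(s)\in\mathcal A$. Every $G$ between these two sets satisfies $\tau(1-q(G))=s(G^c)$.

(ii) If all $s_k>0$, then $B(s)\in\mathcal A$. Indeed $\tau>0$, so (i) and (1) show that $B(s)^c$ is nonempty, and then $1-q(B(s))>0$.

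(iii) Let $G\in\mathcal A$ and $t=s(G^c)/(1-q(G))$. If $s_k\ge q_kt$ on $G$ and $s_k\le q_kt$ off $G$, then $\tau=t$.

Define the bet $\gamma(s)$ and its returns by
$$\gamma_0(s)=\frac{\tau}{|s|},\qquad\gamma_k(s)=\frac{(s_k-q_k\tau)^+}{|s|},\qquad w_k(s)=\frac{\max(s_k/q_k,\tau)}{|s|}.$$
The next lemma is due to Kelly (1956) and Barron and Cover (1988).

**Lemma 1** *The bet $\gamma(p)$ attains $\phi^*(p)$. If all $s_k>0$, then*
$$0\le\phi^*(p)-\sum_kp_k\ln w_k(s)\le D(p\,\|\,s/|s|). \tag{2}$$

Proof. For any nonzero $s\ge0$ put $\sigma_k=s_k/(|s|w_k(s))$, with $\sigma_k=0$ if $s_k=0$. Then $\sigma_k\le q_k$. Also $\sum\sigma_k$ equals $1$ if $\tau>0$, and equals $q(A(s))<1$ if $\tau=0$. Hence $\sum\sigma_kw_k(\gamma)\le1$ for every bet $\gamma$. Jensen's inequality gives the first claim on taking $s=p$, and (2) on taking $\gamma=\gamma(p)$. ∎

For $A\in\mathcal A$, merge the cells outside $A$ into one cell labeled $0$, with $q_0=1-q(A)$. Write $s^A$ for the merged version of $s$. A bet that stakes only on $A$ has coordinates
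$$\theta_k=q_kw_k\quad(k\in A),\qquad\theta_0=q_0\gamma_0,$$
which form a probability vector. Repeating this bet $n$ times gives capital
$$W_n(\theta)=\prod_{k\in A\cup\{0\}}(\theta_k/q_k)^{S^A_k[n]}.$$
Suppose that $A=A(p)$, or that $p$ is positive and $A=B(p)$. By (i), $\gamma(p)$ has coordinates $p^A$. The bet $\theta$ therefore satisfies
$$\phi^*(p)-\sum_kp_k\ln w_k=D(p^A\|\theta). \tag{3}$$

## 3 The Bayes Strategy on a Fixed Wheel.

Fix a positive $p$, put $A=A(p)$ and $B=B(p)$, and merge the cells outside $B$. Give $\mathbb R^{B\cup\{0\}}$ the inner product $\langle y,z\rangle=\sum y_kz_k/p^B_k$. Define
$$t(z)=\min_{A\subseteq G\subseteq B}\frac{z_0+z(B\setminus G)}{1-q(G)},$$
and let $G(z)$ be the first minimizer in some fixed ordering. Let $Y$ have independent $\mathcal N(0,p_k^B)$ coordinates, and set
$$\delta(p)=E|G(Y)|.$$
Finally, define $\Pi z$ to have coordinates $z_k$ on $A$, $\max(z_k,q_kt(z))$ on $B\setminus A$, and $q_0t(z)$ at $0$.

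Limits of this kind go back to Chernoff (1954). The use of Stein's identity below follows Meyer and Woodroofe (2000).

**Lemma 2** *For $Z=Y-\langle Y,p^B\rangle p^B$ we have $E\|\Pi Z\|^2=\delta(p)$. Moreover*
$$r(p)+\tfrac12|B\setminus A|\le\delta(p)\le|B|,$$
*with equality on the left when $|B\setminus A|\le1$.*

Proof. Put $G=G(z)$. The number $t(z)$ is the $q$-weighted average of $z_k/q_k$ over the coordinates outside $G$. We have $z_k\ge q_kt(z)$ on $G\setminus A$ and $z_k\le q_kt(z)$ on $B\setminus G$, since otherwise moving $k$ would lower this average.

Thus $\Pi$ keeps the coordinates in $G$ and replaces the others by $q_kt(z)$. Off $A$ we have $p_k^B=q_k\tau(p)$. So on the region $G(z)=G$, the map $\Pi$ is the orthogonal projection onto a subspace of dimension $|G|+1$ containing $p^B$. Since $\Pi$ is Lipschitz, Stein's identity gives
$$E\|\Pi Y\|^2=E\langle Y,\Pi Y\rangle=E\operatorname{div}\Pi(Y)=\delta(p)+1.$$
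By (i), $\Pi(z+xp^B)=\Pi z+xp^B$ for real $x$. Also $\langle\Pi Z,p^B\rangle=0$ and $\|p^B\|=1$. Hence $E\|\Pi Y\|^2=E\|\Pi Z\|^2+1$.

A cell $k\in B\setminus A$ belongs to $G(Y)$ whenever $Y_k/q_k>Y_0/q_0$, an event of probability $1/2$. If there is only one such cell, the condition is almost surely necessary as well. ∎

**Theorem 1** *If all $p_k>0$, the Bayes strategy for any Dirichlet prior satisfies*
$$\psi_n=\phi^*(p)-\frac{\delta(p)}{2n}+O(n^{-3/2}\ln n).$$
*Consequently there is a real constant $c(p,\alpha)$ with*
$$R_n(p)=\tfrac12\delta(p)\ln n+c(p,\alpha)+O(n^{-1/2}\ln n).$$

Proof. By (i) and continuity, $\tau(p')=t(p'^B)$ for $p'$ near $p$. The bet $\gamma(p')$ then stakes only on $B$ and has coordinates $\Pi p'^B$.

Put $Z_n=(S^B[n]-np^B)/\sqrt n$. When all counts lie within $\sqrt n\ln n$ of their means and $n$ is large, bet $n+1$ has coordinates $p^B+n^{-1/2}\Pi Z_n+O(1/n)$. By (3) and Taylor's formula, its conditional loss is
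$$\frac{\|\Pi Z_n\|^2}{2n}+O\big((1+\|Z_n\|^3)n^{-3/2}\big).$$
The complementary event has probability $O(n^{-3})$ by Hoeffding's inequality. On it the loss is $O(\ln n)$ by (2), and $\|\Pi Z_n\|^2=O(n)$. Hence
$$\phi^*(p)-\psi_{n+1}=\frac{E\|\Pi Z_n\|^2}{2n}+O(n^{-3/2}).$$

For normalized sums of i.i.d. vectors with nonsingular covariance and finite third moments, the normal approximation has error $O(n^{-1/2})$ uniformly over convex Borel sets (Sazonov (1968)). We apply this in the hyperplane $\sum z_k=0$, where $Z_n$ and $Z$ have the same covariance.

Splitting according to $G(z)$ writes $\{\|\Pi z\|^2\le x\}$ as a disjoint union of at most $2^K$ convex sets. So the distribution functions of $\|\Pi Z_n\|^2$ and $\|\Pi Z\|^2$ differ by $O(n^{-1/2})$. Integrate up to $c\ln n$, and use Hoeffding's inequality and the normal tail beyond that point. By Lemma 2,
$$E\|\Pi Z_n\|^2=\delta(p)+O(n^{-1/2}\ln n).$$
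This proves the first formula, and summation gives the second. ∎

## 4 The Bayes Strategy on the Worst Wheel.

Theorem 1 is not uniform in $p$. For a uniform result, let $s(t)$ interpolate linearly between the points $s(i)=\alpha+S[i]$. With $\bar s=\alpha+np$, put
$$L=-\ln\gamma_0(\bar s),\qquad y_k=\ln\big(w_k(\bar s)/\gamma_0(\bar s)\big).$$

**Lemma 3** *Uniformly in $n\ge1$ and in $p$ in the closed simplex, the Bayes strategy has*
$$R_n(p)=\tfrac12E\int_0^n r(s(t))\,d\ln\tau(s(t))+\sum_k(\tfrac12-\alpha_k)y_k+(a-\tfrac12)L+O(1). \tag{4}$$

Proof. Constants here depend only on $q$ and $\alpha$. The convex function $\Phi(s)=\max_\gamma\sum s_k\ln w_k(\gamma)$ has the continuous subgradient $(\ln w_k(s))_k$ on the positive orthant, so this is its gradient.

During play $i$, with outcome $x$, only $s_x$ grows. Put
$$h(t)=\frac d{dt}\ln\max(s_x/q_x,\tau).$$
While $x\in A(s)$, (iii) shows that $\tau$ and $A(s)$ stay fixed, and $h=1/s_x$. On an interval where $A(s)$ is constant and omits $x$, (i) gives $h=(\ln\tau)'=1/s(A(s)^c)$. In both cases $0\le h\le c/\tau$ and
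$$h=\frac d{dt}\sum_k\ln\frac{w_k}{\gamma_0}+(r+1)(\ln\tau)'. \tag{5}$$
Integration by parts gives
$$\Phi(s(i))-\Phi(s(i-1))-\ln\frac{C_i}{C_{i-1}}=\int_{i-1}^i(i-t)\Big(h(t)-\frac1{a+t}\Big)dt. \tag{6}$$

We claim that replacing $i-t$ by $1/2$ in all these integrals makes a total error with bounded absolute expectation. The term $1/(a+t)$ contributes a convergent series. If $A(s)$ is constant on $(i-1,i)$, then $|h'|\le s_x(i-1)^{-2}$. Such plays contribute at most $\sum_k\sum_{j\ge0}(\alpha_k+j)^{-2}$.

Suppose instead that $A(s)$ changes at some $t\in(i-1,i)$, and put $G=A(s(t))$. Then $x\notin G$, and some $j\notin G$ has $s_j=q_j\tau$ at time $t$. By (i) and (ii),
$$s_j=\beta\,s(G^c),\qquad\beta=\frac{q_j}{1-q(G)}\in(0,1).$$
Let $N$ be the number of earlier outcomes in $G^c$. Cell $j$ accounts for $\beta N+O(1)$ of them. Also
$$\alpha(G^c)+N\le\tau(s(t))\le c\,\tau(s(i-1)),$$
so the error on this play is at most $c/(N+1)$.

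For given $(G,j,N)$ there is at most one such play, and there is none if $p(G^c)=0$. The number of $j$'s among the first $N$ outcomes in $G^c$ is binomial. A binomial probability at $l$ is largest when the success probability is $l/N$. As $0<\beta<1$, Stirling's formula bounds the chance of a count $\beta N+O(1)$ by $c(N+1)^{-1/2}$, uniformly in $p$. Summing $c(N+1)^{-3/2}$ over $(G,j,N)$ proves the claim.

Now sum (6) and use (5):
$$E\Phi(s(n))-E\ln C_n=\tfrac12E\Big[\int_0^nr\,d\ln\tau+\sum_k\ln\frac{w_k(s(n))}{\gamma_0(s(n))}+\ln\gamma_0(s(n))\Big]+O(1). \tag{7}$$
By monotonicity and homogeneity, replacing $s(n)$ by $\bar s$ changes $\ln\gamma_0$ and each $\ln w_k$ by at most $\sum_j|\ln(s_j(n)/\bar s_j)|$. This has bounded expectation, because $|\ln x|\le x+1/x$ and $np_jE(1+S_j[n])^{-1}\le1$.

Finally, (2) and the chi-square bound for divergence give
$$0\le\Phi(s(n))-\sum_ks_k(n)\ln w_k(\bar s)\le\sum_k\frac{(s_k(n)-\bar s_k)^2}{\bar s_k},$$
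and the right side has mean at most $K$. Again by (2),
$$0\le n\phi^*(p)-\sum_knp_k\ln w_k(\bar s)\le n\ln(1+a/n)\le a.$$
Thus $E\Phi(s(n))=n\phi^*(p)+\sum\alpha_k(y_k-L)+O(1)$. Substitution in (7) gives (4). ∎

**Theorem 2** *For any Dirichlet prior, the Bayes strategy satisfies*
$$\sup_pR_n(p)=\max\{m/2,\lambda(\alpha)\}\ln n+O(1),$$
*where*
$$\lambda(\alpha)=\max_{\emptyset\ne G\in\mathcal A}\Big[\frac{|G|-1}2+\alpha(G^c)\Big].$$

Proof. We have $0\le L\le\ln n+O(1)$. Since $r\le m$ and $\tau$ is nondecreasing, the first term of (4) is at most $\frac m2(\ln n-L)+O(1)$.

Also $0\le y_k\le L+O(1)$, with $y_k=0$ off $A(\bar s)$. If $A(\bar s)$ is empty, then $L=0$. Otherwise some $j\in A(\bar s)$ has $w_j(\bar s)\ge1$, because the optimal bet does at least as well as cash. Then $y_j=L+O(1)$. Taking
$$G=\{j\}\cup\{k\in A(\bar s):\alpha_k<1/2\}$$
bounds the remaining terms of (4) by $\lambda(\alpha)L+O(1)$. This proves the upper bound.

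For the lower bound, let $p$ be uniform on a set $G$ attaining $\lambda(\alpha)$. Then $\tau(\bar s)$ stays bounded. So $L$ and the $y_k$ with $k\in G$ are $\ln n+O(1)$, while the other $y_k$ are bounded. By (4), $R_n(p)\ge\lambda(\alpha)\ln n-O(1)$.

Next take $A\in\mathcal A$ of size $m$ and a positive $p$ with $p(A^c)$ so small that $A(p)=A$. Theorem 1 gives $R_n(p)\ge\frac m2\ln n-O(1)$. ∎

## 5 Large Sample Minimax Regret.

For $A\in\mathcal A$, let
$$\Theta_A=\{\theta:\theta_k/q_k>\theta_0/q_0>0\text{ for all }k\in A\}$$
be the bets with positive cash and positive stakes on exactly $A$. Give $\Theta_A$ the Jeffreys measure
$$dJ=\prod_{k\in A\cup\{0\}}\theta_k^{-1/2}\prod_{k\in A}d\theta_k.$$
The set $\Theta_\emptyset$ is the single all-cash bet, with mass one. Let $\Theta$ be the disjoint union of the $\Theta_A$ with $|A|=m$, and put
$$b_n=\frac m2\ln\frac n{2\pi e}.$$
If $|A|=m$, maximality gives $q_j\ge q_0$ for every cell $j\notin A$. By (iii), $\gamma(p)\in\Theta_A$ is then equivalent to $p^A\in\Theta_A$.

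Our constant is
$$\kappa=\inf\ \sup_{p:\,\gamma(p)\in\Theta}\big\{R_N(p)-E_p\ln f(\gamma(p)\mid X[N])\big\}. \tag{8}$$
The infimum runs over all $N\ge0$, all strategies for $N$ plays, and all families $f(\cdot\mid x[N])$ of positive continuous probability densities on $\Theta$ with respect to $J$. It describes a gambler who plays freely for a while and then spreads the capital over constant bets.

We first record the multinomial case of the expansion of Clarke and Barron (1990, 1994).

**Lemma 4** *Let $f$ be positive, continuous and $J$-integrable on an open subset $\mathcal O$ of the open simplex on $m+1$ letters. For $Y$ multinomial $(n,\theta^*)$,*
$$E\ln\frac{\prod(\theta_k^*)^{Y_k}}{\int_{\mathcal O}\prod\theta_k^{Y_k}f\,dJ}=b_n-\ln f(\theta^*)+o(1),$$
*uniformly for $\theta^*$ in compact subsets of $\mathcal O$.*

Proof. Outside an event of probability $o(1/n)$, the vector $Y/n$ is within $n^{-1/4}$ of $\theta^*$. Laplace's method then evaluates the integral as
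$$\prod(Y_k/n)^{Y_k}(2\pi/n)^{m/2}f(\theta^*)(1+o(1)).$$
The logarithm in the statement is always $O(n)$, and $E\,nD(Y/n\|\theta^*)\to m/2$. Each estimate is uniform on compact sets. ∎

Following an idea of Xie and Barron (1997), we protect the boundary with extra prior mass. Let $g_A$ be the probability density on $\Theta_A$, with respect to $J$, that is proportional to $1-\ln\min_{k\in A\cup\{0\}}\gamma_k$. This function is integrable by Hölder's inequality. It is bounded away from zero and tends to infinity at the boundary. For $\theta^*$ in the closure of $\Theta_A$, set
$$I_n^A(\theta^*)=-\ln\int_{\Theta_A}e^{-nD(\theta^*\|\theta)}g_A(\theta)\,dJ.$$

**Lemma 5** *We have $I_n^A(\theta^*)\le\frac{|A|}2\ln n+c$ for all $\theta^*$ and $n$. For each $\ell$ there are a compact $H_A\subset\Theta_A$ and an $n_0$ such that $I_n^A(\theta^*)\le\frac{|A|}2\ln n-\ell$ for $\theta^*\notin H_A$ and $n\ge n_0$. These choices involve the payoffs only through $(q_k)_{k\in A}$.*

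Proof. The case $A=\emptyset$ is trivial. Otherwise, the map $z_k=\sqrt{\theta_k}$ takes $J$ to a multiple of surface measure on the unit sphere. It takes $\Theta_A$ to the part of the sphere in the open convex cone
$$\{z:z_k/\sqrt{q_k}>z_0/\sqrt{q_0}>0\text{ for all }k\in A\}.$$
Fix a ball $\mathcal B$ of radius one in this cone, and put $z^*=\sqrt{\theta^*}$. The ball $z^*+n^{-1/2}\mathcal B$ also lies in the cone. Its radial projection is a spherical cap of $J$-measure at least $cn^{-|A|/2}$.

A point $z$ of this ball has $z_k\ge z_k^*$ and corresponds to $\theta_k=z_k^2/\sum z_j^2$. Using $\ln x\le x-1$, and $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, we get
$$D(\theta^*\|\theta)\le\sum_k\Big[z_k^{*2}\ln\frac{z_k^{*2}}{z_k^2}+z_k^2-z_k^{*2}\Big]\le2\sum_k(z_k-z_k^*)^2\le\frac cn.$$
Restricting the integral to the cap gives the first claim. The cap lies within $cn^{-1/2}$ of $\theta^*$. So $g_A$ is as large as we wish on it when $\theta^*$ is near enough to the boundary and $n$ is large. This gives the second claim. ∎

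The *reserve strategy* gives an equal share of capital to each $A\in\mathcal A$ and spreads that share over constant bets according to $g_A\,dJ$. The logarithm of $\int W_ng_A\,dJ$ is convex in the counts. By Jensen's inequality and (3), the reserve has regret at most $I_n^A(p^A)+\ln|\mathcal A|$, where $A=A(p)$. Hence it satisfies
$$R_n(p)\le\tfrac12r(p)\ln n+c\quad\text{for all }p,n. \tag{9}$$
Moreover, for each $\ell$ there is a compact $H\subset\Theta$ such that, for large $n$,
$$R_n(p)\le b_n-\ell\quad\text{whenever }\gamma(p)\notin H. \tag{10}$$

**Lemma 6** *We have $\max_{|A|=m}\ln J(\Theta_A)\le\kappa\le\ln J(\Theta)$. If some set $U$ of $m+1$ cells has $q(U)=1$, then*
$$\kappa\ge\ln\frac{\pi^{(m+1)/2}}{\Gamma((m+1)/2)}.$$

Proof. For the upper bound take $N=0$ and $f$ constant.

For the lower bounds, let $Q$ be a probability vector on a set $U$ of $m+1$ cells, with $Q_k\le q_k$. Every strategy has $E_QC_N\le1$. Suppose that $A\in\mathcal A$, $A\subset U$, $|A|=m$ and $Q=q$ on $A$. For $\theta\in\Theta_A$, the wheel $p$ on $U$ with $p^A=\theta$ has likelihood ratio $W_N(\theta)$ with respect to $Q$. If $v$ denotes the supremum in (8), then
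$$-v\le E_p\ln\frac{C_Nf(\theta\mid X[N])}{W_N(\theta)}\le\ln E_Q\big[C_Nf(\theta\mid X[N])\big].$$
Exponentiating and integrating gives $e^{-v}\sum_AJ(\Theta_A)\le1$, where the sum is over all such $A$.

Any one $A$ of size $m$ can be used, by giving one further cell the mass $1-q(A)$. If $q(U)=1$, take $Q=q$ on $U$. Then all $m+1$ subsets of size $m$ qualify. Their regions $\Theta_A$ tile the simplex on $U$ up to a null set, according to which ratio $p_k/q_k$ is smallest. Dirichlet's integral gives the total measure. ∎

These lemmas lead to

**Theorem 3** *For any payoffs satisfying (1),*
$$\rho_n=\frac m2\ln\frac n{2\pi e}+\kappa+o(1).$$
*For each $\eta>0$ there is one strategy, not depending on $n$, such that*
$$\limsup_{n\to\infty}\big[\sup_pR_n(p)-\rho_n\big]\le\eta,\qquad R_n(p)\le\tfrac12r(p)\ln n+c_\eta\ \text{ for all }p,n.$$

Proof. Fix $0<\varepsilon<1$.

*Upper bound.* Choose $N$, a strategy and $f$ for which the supremum in (8) is at most $\kappa+\varepsilon$. Follow that strategy for $N$ plays, and then spread the capital over constant bets according to $f(\cdot\mid X[N])\,dJ$.

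For $\gamma(p)\in\Theta_A$, keep only the part of this mixture on $\Theta_A$. Apply Lemma 4 for each of the finitely many values of $X[N]$. Uniformly for $\gamma(p)$ in a compact $H\subset\Theta$,
$$R_n(p)\le R_N(p)+b_{n-N}-E_p\ln f(\gamma(p)\mid X[N])+o(1)\le b_n+\kappa+\varepsilon+o(1).$$
Give this strategy the share $1-\varepsilon$ and the reserve the share $\varepsilon$. Choose $H$ from (10) with $\ell=-\kappa-\ln\varepsilon$. The combined strategy has
$$\sup_pR_n(p)\le b_n+\kappa+\varepsilon-\ln(1-\varepsilon)+o(1),$$
and it satisfies (9) with $c-\ln\varepsilon$ in place of $c$.

*Lower bound.* We turn a nearly minimax strategy into a competitor in (8) with $N=n$. Take a strategy with capital $C_n$ and $\sup_pR_n(p)\le\rho_n+1/n$. Let $\hat A=A(S[n])$ if this set has size $m$, and otherwise let $\hat A$ be a fixed member of $\mathcal A$ of that size. Let $g$ be the density on $\Theta$ obtained by averaging the $g_A$ with $|A|=m$. Define
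$$V(\theta)=(1-\varepsilon)\,C_n\,\frac{W_n(\theta)1_{\Theta_{\hat A}}(\theta)}{\int_{\Theta_{\hat A}}W_n\,dJ}+\varepsilon\,g(\theta)W_n(\theta).$$
Then $C_n'=\int V\,dJ=(1-\varepsilon)C_n+\varepsilon\int gW_n\,dJ$ is the capital of a strategy, and $f=V/C_n'$ is a positive continuous density. Therefore
$$\kappa\le\sup_{p:\,\gamma(p)\in\Theta}\big\{n\phi^*(p)-E_p\ln V(\gamma(p))\big\}. \tag{11}$$

The second term of $V$ bounds the expression in braces by $-\ln(\varepsilon g(\gamma(p)))$. This is at most $\kappa-1$ outside a compact set $H\subset\Theta$ that does not depend on $n$.

Now let $\theta=\gamma(p)\in H\cap\Theta_A$. We have $\hat A=A$ whenever $S^A[n]/n\in\Theta_A$, so $P_p(\hat A\ne A)$ is exponentially small, uniformly on $H$. Put
$$\xi=\ln\frac{(1-\varepsilon)C_nW_n(\theta)}{\int_{\Theta_A}W_n\,dJ}.$$
When $\hat A=A$ we have $\ln V(\theta)\ge\xi$. On every sequence, $\ln V(\theta)\ge-cn$ and $\xi\le cn$. Lemma 4 with $f=1$ now gives
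$$E_p\ln V(\theta)\ge E_p\xi-o(1)=\ln(1-\varepsilon)+n\phi^*(p)-R_n(p)+b_n+o(1).$$
Thus (11) becomes
$$\kappa\le\max\{\kappa-1,\ \rho_n-b_n-\ln(1-\varepsilon)+o(1)\}.$$
Since $\kappa$ is finite by Lemma 6, $\liminf(\rho_n-b_n)\ge\kappa+\ln(1-\varepsilon)$. As $\varepsilon$ was arbitrary, both assertions follow. ∎

The coefficient $r(p)/2$ is also best possible, in the sense of Rissanen (1984).

**Theorem 4** *For every strategy not depending on $n$, and for Lebesgue almost every $p$,*
$$R_n(p)\ge\tfrac12r(p)\ln n-O(\ln\ln n).$$

Proof. The regret is nonnegative and nondecreasing in $n$, so we may assume $r(p)\ge1$ and $n=2^j$. Fix $A\in\mathcal A$ of size $r\ge1$ and a probability vector $\nu$ on $A^c$ with $q_0\nu_k\le q_k$. For $\theta\in\Theta_A$, let $p_\theta$ equal $\theta_k$ on $A$ and $\theta_0\nu_k$ off $A$. Its optimal bet is $\theta$, and every positive wheel with $A(p)=A$ has this form for some $\nu$.

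Let $Q$ equal $q_k$ on $A$ and $q_0\nu_k$ off $A$. The measure $\mu_n=C_nQ^n$ has mass at most one, and $R_n(p_\theta)=D(p_\theta^n\|\mu_n)$. Let $\mathcal E_\theta$ be the event that $S^A[n]/n$ is within Euclidean distance $n^{-1/2}\ln n$ of $\theta$. Chebyshev's inequality and the log sum inequality give
$$R_n(p_\theta)\ge\big(1-(\ln n)^{-2}\big)\ln\frac1{\mu_n(\mathcal E_\theta)}-\ln2.$$
Also $\int\mu_n(\mathcal E_\theta)\,d\theta\le(2n^{-1/2}\ln n)^r$. So the sum of $\mu_n(\mathcal E_\theta)n^{r/2}(\ln n)^{-r-2}$ over $n=2^j$ is integrable, and hence finite for almost every $\theta$. This gives the bound for each $\nu$, and Fubini's theorem finishes the proof. ∎

## 6 The Case of Equal Payoffs.

Now let $q_k=1/d$ for an integer $d\ge2$. Then (1) says $K>d$, and $m=d-1$. We evaluate $\kappa$ by constructing a strategy that meets the last bound of Lemma 6.

The strategy uses the Space-Saving counters of Metwally, Agrawal and El Abbadi (2005), which are related to those of Misra and Gries (1982). Keep $d$ counters $T=(T_1,\ldots,T_d)$, initially zero and labeled by distinct cells. If the outcome labels a counter, add one to that counter. Otherwise relabel a smallest counter with the outcome and add one to it.

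By induction, a labeled cell has count at most its counter, and an unlabeled cell has count at most the smallest counter. Thus, for $j\le d$,
$$\text{the counts of any }j\text{ cells sum to at most the sum of the }j\text{ largest counters.} \tag{12}$$

Let $\mu$ be a permutation invariant probability measure on the open simplex on $d$ letters, and put
$$F(t)=\int\prod_{j=1}^d(d\,v_j)^{t_j}\,\mu(\mathrm dv),\qquad t\in[0,\infty)^d.$$
Write $t\succ t'$ if the two vectors have equal totals and, for each $j$, the $j$ largest entries of $t$ sum to at least those of $t'$. Since $\ln F$ is convex and symmetric, $t\succ t'$ implies $F(t)\ge F(t')$ (Marshall and Olkin (1979), 3.C.2).

Put $x_j=F(T+e_j)/F(T)$, where $e_j$ is the $j$th unit vector. The *counter strategy* holds $\gamma_0=\min_jx_j$ as cash and stakes $(x_j-\gamma_0)/d$ on the label of counter $j$. These amounts sum to one because $\sum x_j=d$.

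For a wheel $p$ with $r=r(p)$, let $u(p)$ list the $p_k$ with $k\in A(p)$ in decreasing order, followed by $d-r$ copies of $\tau(p)/d$. By Section 2 this is a nonincreasing probability vector, and $\phi^*(p)=\sum u_j\ln(d\,u_j)$.

**Lemma 7** *The counter strategy has $C_n=F(T[n])$, where $T[n]$ is the counter vector after $n$ plays. Moreover*
$$R_n(p)\le-\ln\int e^{-nD(u(p)\|v)}\mu(\mathrm dv).$$

Proof. If $T_j\ge T_l$, then $T+e_j\succ T+e_l$. So $\min_jx_j$ is attained at every smallest counter. Whether or not the outcome is a label, the capital is therefore multiplied by the $x_j$ of the counter that is increased. This proves the first claim.

Let $\bar T$ be the expectation of the decreasing rearrangement of $T[n]$. By (12), its first $r$ partial sums are at least those of $nu(p)$. For $r\le j\le d$, the partial sums of $\bar T$ are concave in $j$, those of $nu(p)$ are linear, and both end at $n$. Hence $\bar T\succ nu(p)$, and Jensen's inequality gives
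$$E\ln F(T[n])\ge\ln F(\bar T)\ge\ln F(nu(p)).$$
Subtract this from $n\phi^*(p)$. ∎

**Theorem 5** *Let every cell pay $d-1$ to 1, for a fixed integer $d\ge2$. Then, uniformly in the number of cells $K>d$,*
$$\rho_n=\frac{d-1}2\ln\frac n{2\pi e}+\ln\frac{\pi^{d/2}}{\Gamma(d/2)}+o(1).$$
*The strategy in Theorem 3 can be taken to be a counter strategy, with both of its bounds uniform in $K$, and with capital bounded below by a positive constant on every sequence of outcomes.*

Proof. Write $J_d=\pi^{d/2}/\Gamma(d/2)$. On wheels carried by the first $d+1$ cells, a strategy can only gain by holding its other stakes as cash. So $\rho_n$ is at least its value for $K=d+1$. By Theorem 3 and Lemma 6, that value is at least $b_n+\ln J_d+o(1)$.

For the upper bound, define a symmetric measure $\mu'$ as follows. Choose $r$ uniformly from $\{0,\ldots,d-1\}$ and draw $\theta$ from $g_A\,dJ$ with $|A|=r$. Split $\theta_0$ into $d-r$ equal parts and permute the $d$ coordinates at random. Use the counter strategy with
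$$\mu=(1-\varepsilon)\,\mathrm{Dirichlet}(\tfrac12,\ldots,\tfrac12)+\varepsilon\mu'.$$
The part with $r=0$ gives $F\ge\varepsilon/d$, so $C_n\ge\varepsilon/d$ always. No constant below depends on $K$.

With $A=A(p)$, Lemma 7 gives
$$R_n(p)\le I_n^A(p^A)+\ln(d\cdot d!/\varepsilon).$$
By Lemma 5, this is at most $\frac12r(p)\ln n+c$ for all $p$ and $n$. For large $n$ it is also at most $b_n+\ln J_d$, unless $|A|=d-1$ and $p^A$ lies in a certain compact set $H_A\subset\Theta_A$. Up to relabeling, this set is the same for all $A$ and $K$.

In the remaining case put $Y=S^A[n]$. Its merged coordinate $Y_0$ is its smallest, except on an event of uniformly exponentially small probability. When $Y_0$ is smallest, (12) gives $T[n]\succ Y$. Both $F(T[n])$ and $F(Y)$ lie in $[\varepsilon/d,d^n]$, so
$$E\ln C_n\ge E\ln F(Y)-o(1).$$
Keep only the Dirichlet part of $\mu$ and apply Lemma 4 with $f=(1-\varepsilon)/J_d$. This gives
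$$R_n(p)\le b_n+\ln J_d-\ln(1-\varepsilon)+o(1).$$
The bound now holds uniformly over all $p$ and $K$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## 7 An Example.

Take the American wheel, with $K=38$ and $d=36$. Table 1 treats three wheels on which $p_2=\cdots=p_{38}$. The first and last are those simulated by Klotz.

Table 1. Regret, up to $O(1)$.

| $p_1$ | $r(p)$ | $\delta(p)$ | Any Dirichlet prior | Strategy of Theorem 5 |
|---|---|---|---|---|
| $1/30$ | 1 | 1 | $\frac12\ln n$ | at most $\frac12\ln n$ |
| $1/36$ | 0 | $1/2$ | $\frac14\ln n$ | 0 |
| $1/38$ | 0 | 0 | 0 | 0 |

The coding bound gives $\frac{37}2\ln n$ in all three rows. In the middle row one bet is exactly fair, and the expected log capital of every Dirichlet Bayes strategy tends to $-\infty$.

For a symmetric prior $\alpha_k=\alpha$, Theorem 2 gives
$$\sup_pR_n(p)=\max\{35/2,\ 17+3\alpha,\ 37\alpha\}\ln n+O(1).$$
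This Bayes strategy is within $O(1)$ of minimax exactly when $\alpha\le1/6$. On the European wheel, with $K=37$, the condition is $\alpha\le1/4$. The usual choice $\alpha=1/2$ fails on both.

By Theorem 5, both wheels have $\kappa=\ln(\pi^{18}/17!)\doteq-12.90$. The Jeffreys volume of the optimal bets is $J(\Theta)=\binom K{35}J_{36}/36$. For $K=38$, its logarithm exceeds $\kappa$ by $\ln(8436/36)\doteq5.46$.

## 8 Practical Considerations.

With $\mu=\mathrm{Dirichlet}(\frac12,\ldots,\frac12)$ alone, the counter strategy for $d=36$ is simple. After $n$ plays, stake the fraction
$$\frac{T_j-\min_lT_l}{n+18}$$
on the label of counter $j$ and hold the rest. Lemma 7, together with the cap estimate of Lemma 5 for a constant density, bounds its regret by $\frac{35}2\ln n+O(1)$ on all wheels. The full guarantees of Theorem 5 use the added component $\mu'$.

Our expansions concern large $n$, and with 38 cells they may take many plays to become accurate. The wheels that determine the worst case are also far more biased than casino wheels. Theorem 2 therefore does not conflict with the large prior parameters that Klotz recommends for a few thousand plays on a nearly balanced wheel. As in his model, stakes are divisible and there are no table limits.

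## 9 Conclusions.

Under a house edge, the logarithmic cost of learning is governed by the number of cells worth betting on. Dirichlet Bayes strategies have the best coefficient on almost every wheel. They pay extra at the betting threshold, and they have the minimax coefficient exactly when $\lambda(\alpha)\le m/2$.

The minimax regret has a limiting constant term for all payoffs satisfying (1). We have evaluated it for equal integer payoffs, where the number of cells drops out. For other payoffs we have only the formula (8) and the bounds of Lemma 6.
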